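\documentclass[a4paper,twocolumn,english]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\T}{\mathcal{T}}

\allowdisplaybreaks

\begin{document}

\title{Exact exponential stability conditions of bounded size for linear systems with one constant delay via convolution-weighted integral inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle
\pagestyle{plain}

\begin{abstract}
This paper derives a sharp weighted integral inequality in which the weight is a convolution with a rational, possibly indefinite, symbol. The weights to which it applies are identified by a finite count of negative eigenvalues. The inequality is then used for $n$-dimensional linear systems with a discrete delay and a constant-kernel distributed delay of the same known constant length. We show that the decay rate of such a system exceeds a prescribed nonnegative value if and only if an explicit weight, built from the system, passes the eigenvalue count and two linear matrix inequalities (LMIs) are feasible. The LMIs have order at most $4n^2+3n$, and at most $2n^2+2n$ without the distributed term, regardless of the delay, the coefficients and the stability margin. We also give a planar system for which functionals of the usual augmented type must grow linearly in size with the delay.
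\end{abstract}

\section{Introduction}

For a stable time-delay system one usually wants to know how fast the solutions decay, and to have a certificate of this rate that tolerates perturbations of the model. Lyapunov-Krasovskii functionals (LKFs) provide such certificates, and integral inequalities reduce their construction to linear matrix inequalities (LMIs) \cite{GKC,SG13}. Hien and Trinh \cite{HT} proved exponentially weighted versions of the Jensen and Wirtinger-based inequalities. From these they obtained an LMI of order $4n$ that guarantees a given convergence rate for an $n$-dimensional system with discrete and distributed constant delays \cite[Theorem 1]{HT}. That condition is only sufficient. Related sufficient conditions come from the Bessel-Legendre hierarchy \cite{SG15} and from further Wirtinger-type, multiple and weighted inequalities \cite{BSG17,GT,FN}.

Exact Lyapunov-type conditions have since been found along two lines. For one discrete delay, Bajodek, Seuret and Gouaisbaut \cite{BSG22} showed that every exponentially stable system satisfies the Bessel-Legendre LMIs of some finite order, and they estimated this order. The second line starts from functionals of complete type \cite{Kh} and checks their positivity on a finite-dimensional approximation \cite{GEM,BGS23,AB} or, most recently, on a finite grid of exponential functions \cite{Al26}. In both lines an approximation error has to be absorbed, so the order of the test, or the number of grid points, depends on the delay and on the coefficients. Frequency-domain methods such as \cite{CGN} need only eigenvalue problems whose size is fixed by $n$, but they do not produce a functional.

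In this paper, we give a necessary and sufficient LMI condition, of a size bounded in terms of $n$ alone, for the constant-delay systems of \cite[Theorem 1]{HT}. We add a convolution term to the weighted integral and compute its best lower bound in closed form. With a kernel obtained from the system by solving a linear equation, nothing has to be approximated. The decay rate exceeds $\sigma\geq0$ if and only if two eigenvalue counts agree and two LMIs of order at most $4n^2+3n$ are feasible (Theorem \ref{thm1}). To our knowledge, no exact Lyapunov-Krasovskii condition with such a uniform bound was known. Theorem \ref{thm2} shows that no uniform bound is possible for functionals of the type used in \cite{HT,SG15,BSG22}, whatever integral inequality is applied to them. Time-varying delays, which are also studied in \cite{HT}, are not treated here.

Section II collects the notation and two algebraic lemmas. The integral inequality is proved in Section III and the stability results in Section IV. Section V works out two examples, and Section VI concludes.

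\section{Preliminaries}

We write $\He(M)=M+M^T$. The conjugate transpose is $M^*$, and $n_-(M)$ is the number of negative eigenvalues of a Hermitian matrix. For a real rational matrix $G$ we put $G^\sim(z)=G(-z)^T$, so that $G^\sim(i\omega)=G(i\omega)^*$. The McMillan degree $\deg G$ of a proper rational matrix is the least order of a realization. It equals the rank of the block Hankel matrix of the Markov parameters \cite{Ka}. Throughout,
\[
h>0,\qquad \alpha\geq0,\qquad \sigma=\alpha/2,
\]
$L^2=L^2([-h,0],\R^n)$ and $\|\varphi\|_\alpha^2=\int_{-h}^0e^{\alpha s}\|\varphi(s)\|^2ds$.

We need the strict Kalman-Yakubovich-Popov lemma in the following form.

\begin{lemma}[\cite{Ra}]\label{kyp}
Let $E_0=[I\;\;0]$, $E_1=[\mathcal A\;\;\mathcal B]$ and $M=M^T$ be real, and let $E_1-i\omega E_0$ have full row rank for all $\omega\in\R$. Suppose that $M$ is negative definite on $\ker E_0$ and on the complex kernel of $E_1-i\omega E_0$ for every $\omega\in\R$. Then $\He(E_0^TPE_1)+M<0$ for some real symmetric $P$.
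\end{lemma}

This is \cite[Theorem 1]{Ra}, whose strict version requires no controllability. There $\mathcal A$ is assumed to have no imaginary eigenvalue. Under our rank condition this is arranged by a state feedback, which acts on the inequality as a congruence.

The next lemma will control the size of the LMIs.

\begin{lemma}\label{deg}
Let $G_1,G_2$ be strictly proper $n\times n$ rational matrices with realizations of order $dn$, where $d\geq1$ is an integer. Then
\begin{equation}\label{stein0}
X-G_1XG_2=I
\end{equation}
has a unique rational solution. It satisfies $X(\infty)=I$ and $\deg X\leq2dn^2$.
\end{lemma}

\begin{proof}
Put $m=2dn^2$ and $K=(G_2^T\otimes I)(I\otimes G_1)$. Equation \eqref{stein0} reads $(I-K)\operatorname{vec}X=\operatorname{vec}I$. Since $K(\infty)=0$, the solution exists, is unique and has $X(\infty)=I$. The series connection gives a realization $(A_K,B_K,C_K)$ of $K$ of order $m$. The eigenvalues of $A_K$ are those of the state matrices of $G_1$ and $G_2$. With $H=A_K+B_KC_K$,
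\begin{align*}
(I-K(z))^{-1}&=I+C_K(zI-H)^{-1}B_K,\\
\det(I-K(z))&=\det(zI-H)/\det(zI-A_K).
\end{align*}

Assume first that $H$ has $m$ distinct eigenvalues $z_j$, none of which is an eigenvalue of $A_K$. Then $X=I+\sum_jY_j/(z-z_j)$, and taking residues in \eqref{stein0} gives
\begin{equation}\label{res}
Y_j=G_1(z_j)Y_jG_2(z_j).
\end{equation}
The zero of $\det(I-K)$ at $z_j$ is simple, so the solution space of \eqref{res} is one-dimensional. As $1$ is an eigenvalue of $G_2(z_j)^T\otimes G_1(z_j)$, there are nonzero vectors $u,v$ and a number $c\neq0$ with $G_1(z_j)u=cu$ and $v^TG_2(z_j)=c^{-1}v^T$. The matrix $uv^T$ solves \eqref{res}. Hence $\operatorname{rank}Y_j\leq1$ for each $j$, and $\deg X\leq m$.

Now regard the entries of the two realizations as complex variables. The assumption just made defines an open set. This set contains the integrator-chain realizations of $G_1=z^{-d}\diag\{a_k\}$ and $G_2=z^{-d}\diag\{b_l\}$ when the $n^2$ products $a_kb_l$ are positive and distinct, because then $A_K$ is nilpotent and $\det(zI-H)=\prod_{k,l}(z^{2d}-a_kb_l)$. Each minor of order $m+1$ of the Hankel matrix of $X$ is a polynomial in the variables. It vanishes on a nonempty open set and therefore identically. Thus $\deg X\leq m$ in all cases.
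\end{proof}

\section{Convolution-weighted integral inequalities}

By a \emph{weight} of order $N$ we mean real matrices $F\in\R^{N\times N}$, $B\in\R^{N\times n}$, $C\in\R^{n\times N}$ and $R=R^T>0$ such that $(F,B)$ is controllable and the symbol
\[
\Theta(z)=R+C(zI-F)^{-1}B
\]
satisfies $\Theta^\sim=\Theta$. The order $N=0$ is allowed. The Hermitian matrix $\Theta(i\omega)$ may be indefinite and may have poles at real $\omega$. Expanding $\Theta^\sim=\Theta$ at infinity gives $(CF^jB)^T=-C(-F)^jB$ for $j\geq0$. By polynomial interpolation,
\begin{equation}\label{sym}
(Cf(F)B)^T=-Cf(-F)B
\end{equation}
for every $f$ analytic near the spectra of $F$ and $-F$. In particular, $g(\tau)=Ce^{F\tau}B$ satisfies $g(\tau)^T=-g(-\tau)$.

For $\varphi\in L^2$ we use the notation
\begin{align*}
\xi(\varphi)&=\int_{-h}^0e^{(\sigma I-F)s}B\varphi(s)ds,\\
I_\Theta(\varphi)&=\int_{-h}^0e^{\alpha s}\varphi^T(s)R\varphi(s)ds\\
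&\quad+\int_{-h}^0\int_{-h}^se^{\sigma(s+u)}\varphi^T(s)g(s-u)\varphi(u)duds,\\
F_\times&=F-BR^{-1}C,\\
\Gamma&=\int_0^he^{F_\times\tau}BR^{-1}B^Te^{F^T\tau}d\tau .
\end{align*}
The matrix $\Gamma$ is not symmetric in general. The weight is called \emph{admissible} if $I_\Theta(\varphi)>0$ for every $\varphi\neq0$ with $\xi(\varphi)=0$.

\begin{lemma}\label{ineq}
For an admissible weight, $\Gamma$ is nonsingular and
\begin{equation}\label{wii}
I_\Theta(\varphi)\geq\xi(\varphi)^T\Gamma^{-1}\xi(\varphi),\qquad\varphi\in L^2.
\end{equation}
For every $\xi\in\R^N$, equality holds for some $\varphi$ with $\xi(\varphi)=\xi$.
\end{lemma}

\begin{proof}
Put $\psi(s)=e^{\sigma s}\varphi(s)$ and
\begin{align*}
\Xi\psi&=\int_{-h}^0e^{-Fs}B\psi(s)ds,\\
(\T\psi)(s)&=R\psi(s)+\int_{-h}^sg(s-u)\psi(u)du.
\end{align*}
Then $\xi(\varphi)=\Xi\psi$ and $I_\Theta(\varphi)=\langle\psi,\T\psi\rangle$ in the standard inner product. The adjoint $(\Xi^*\ell)(s)=B^Te^{-F^Ts}\ell$ is injective by controllability, so $\Xi$ is onto. From $g(\tau)^T=-g(-\tau)$ we get
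\begin{equation}\label{skew}
((\T-\T^*)\psi)(s)=\int_{-h}^0g(s-u)\psi(u)du=Ce^{Fs}\Xi\psi.
\end{equation}

For $\ell\in\R^N$, let $\eta$ solve
\begin{equation}\label{eta}
\eta'=F_\times\eta+BR^{-1}\Xi^*\ell
\end{equation}
with $\eta(-h)=0$, and set $\psi_\ell=R^{-1}(\Xi^*\ell-C\eta)$. Then $\eta'=F\eta+B\psi_\ell$, and so
\[
\T\psi_\ell=R\psi_\ell+C\eta=\Xi^*\ell,\qquad \Xi\psi_\ell=\eta(0)=\Gamma\ell.
\]
If $\Gamma\ell=0$, then $\Xi\psi_\ell=0$ and $\langle\psi_\ell,\T\psi_\ell\rangle=0$. Admissibility gives $\psi_\ell=0$, hence $\Xi^*\ell=0$ and $\ell=0$. Thus $\Gamma$ is nonsingular.

Given $\psi$ with $\Xi\psi=\xi$, take $\ell=\Gamma^{-1}\xi$ and write $\psi=\psi_\ell+\psi_0$, where $\Xi\psi_0=0$. We have $\langle\psi_0,\T\psi_\ell\rangle=(\Xi\psi_0)^T\ell=0$. By \eqref{skew}, also $\langle\psi_\ell,\T\psi_0\rangle=\langle\T\psi_\ell,\psi_0\rangle=0$. Therefore
\[
\langle\psi,\T\psi\rangle=\xi^T\Gamma^{-1}\xi+\langle\psi_0,\T\psi_0\rangle .
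\]
The last term is nonnegative, and it vanishes for $\psi=\psi_\ell$.
\end{proof}

\begin{remark}
A weight with $C=0$ is always admissible, and \eqref{wii} is then the least-squares inequality, cf.\ \cite{FN}. For $R=I$ it reads
\begin{equation}\label{bessel}
\|\varphi\|_\alpha^2\geq\xi(\varphi)^T\Gamma_0^{-1}\xi(\varphi),
\end{equation}
where $\Gamma_0=\int_0^he^{F\tau}BB^Te^{F^T\tau}d\tau>0$. If
\[
C=0,\quad F=\begin{bmatrix}\sigma I&0\\ I&\sigma I\end{bmatrix},\quad B=\begin{bmatrix}I\\0\end{bmatrix},
\]
then $\xi(\varphi)$ is equivalent to the pair $\int_{-h}^0\varphi$, $\int_{-h}^0\int_s^0\varphi$. Being sharp, \eqref{wii} then implies the refined single-integral inequality of \cite{HT}.
\end{remark}

Admissibility is a condition on an infinite-dimensional space, but it can be decided exactly with finite matrices. Choose any real $\gamma$ such that $\mu=e^{i\gamma}$ is an eigenvalue of neither $e^{Fh}$ nor $e^{F_\times h}$, and put
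\begin{align*}
\nu_k&=(\gamma+2\pi k)/h,\qquad \kappa=\sum_{k\in\mathbb Z}n_-(\Theta(i\nu_k)),\\
\Gamma_\mu&=(\mu I-e^{Fh})(\mu I-e^{F_\times h})^{-1}\Gamma .
\end{align*}
The proof below writes $\T$ as a Fourier multiplier plus an operator of finite rank. Dullerud \cite{Du} used this device to compute norms of compression operators.

\begin{lemma}\label{test}
The number $\kappa$ is finite and $\Gamma_\mu$ is Hermitian. The weight is admissible if and only if
\begin{equation}\label{count}
\det\Gamma\neq0\quad\text{and}\quad n_-(\Gamma_\mu)=\kappa .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{skew}, the bilinear form of $\T$ is real and symmetric on $\ker\Xi$, so we may test its positivity on complex functions. Define $\T_\mu\psi=R\psi+C\eta$, where
\[
\eta'=F\eta+B\psi,\qquad\eta(0)=\mu\eta(-h).
\]
The boundary condition is equivalent to
\begin{equation}\label{bc}
(\mu I-e^{Fh})\eta(-h)=\Xi\psi .
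\end{equation}
Thus $\T_\mu$ is well defined and bounded, and it agrees with $\T$ on $\ker\Xi$. It maps $e^{i\nu_ks}v$ to $e^{i\nu_ks}\Theta(i\nu_k)v$, and the functions $e^{i\nu_ks}$ form an orthogonal basis of the scalar $L^2$ space. The matrices $\Theta(i\nu_k)$ are Hermitian and tend to $R$ as $|k|\to\infty$. They are nonsingular, since
\begin{equation}\label{det}
\det\Theta(z)=\det R\,\frac{\det(zI-F_\times)}{\det(zI-F)}.
\end{equation}
Hence $\T_\mu$ is self-adjoint and boundedly invertible. Its negative index, that is, the largest dimension of a subspace on which its form is negative definite, is $\kappa<\infty$.

Let $\psi=\T_\mu^{-1}\Xi^*\ell$. The corresponding $\eta$ satisfies \eqref{eta}, so $\mu\eta(-h)=e^{F_\times h}\eta(-h)+\Gamma\ell$. Together with \eqref{bc} this shows that
\[
\Gamma_\mu=\Xi\T_\mu^{-1}\Xi^*,
\]
which is Hermitian. If $\Gamma\ell=0$ for some $\ell\neq0$, then $\psi\neq0$, $\Xi\psi=0$ and $\langle\psi,\T\psi\rangle=0$, so the weight is not admissible.

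Suppose now that $\Gamma$, and hence $\Gamma_\mu$, is nonsingular. The whole space is the direct sum of $\ker\Xi$ and the range $\mathcal M$ of $\T_\mu^{-1}\Xi^*$. These subspaces are orthogonal for the form of $\T_\mu$, and on $\mathcal M$ this form has the matrix $\Gamma_\mu$. The negative index on $\ker\Xi$ is therefore $\kappa-n_-(\Gamma_\mu)$. So the form is nonnegative on $\ker\Xi$ exactly when $n_-(\Gamma_\mu)=\kappa$. In that case, let $\psi\in\ker\Xi$ satisfy $\langle\psi,\T_\mu\psi\rangle=0$. By the Cauchy-Schwarz inequality $\psi$ is orthogonal to $\ker\Xi$ for the form, and it is also orthogonal to $\mathcal M$. Hence $\T_\mu\psi=0$ and $\psi=0$.
\end{proof}

\begin{remark}
By \eqref{det}, $n_-(\Theta(i\omega))$ can change only at the points $\omega$, at most $2N$ in number, where $i\omega$ is an eigenvalue of $F$ or $F_\times$. It is zero for large $|\omega|$. To find $\kappa$, one evaluates it once on each bounded interval between these points and multiplies by the number of $\nu_k$ in that interval. This takes at most $2N$ inertia computations of order $n$, for any $h$.
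\end{remark}

The term $I_\Theta$ can be used in an LKF because its derivative involves only finitely many quantities. As usual, $x_t(s)=x(t+s)$ for $s\in[-h,0]$.

\begin{lemma}\label{der}
Let $x$ be continuous, $y(t)=e^{-\sigma h}x(t-h)$ and $\xi(t)=\xi(x_t)$. Then, for any weight,
\begin{align}
\dot\xi+\sigma\xi&=F\xi+Bx-e^{Fh}By,\label{dxi}\\
\Big(\frac d{dt}+\alpha\Big)I_\Theta(x_t)&=x^TRx-y^TRy\notag\\
&\quad+x^TC\xi+y^TCe^{-Fh}\xi.\label{dI}
\end{align}
\end{lemma}

\begin{proof}
Let $w(t)=e^{\sigma t}x(t)$, so that $w(t-h)=e^{\sigma t}y(t)$. Differentiating $e^{\sigma t}\xi(t)=\int_{t-h}^te^{F(t-u)}Bw(u)du$ gives \eqref{dxi}. Next,
\begin{align*}
e^{\alpha t}I_\Theta(x_t)&=\int_{t-h}^tw^T(s)Rw(s)ds\\
&\quad+\int_{t-h}^t\int_{t-h}^sw^T(s)g(s-u)w(u)duds.
\end{align*}
The first term has derivative $e^{\alpha t}(x^TRx-y^TRy)$. The second has derivative
\begin{align*}
&w^T(t)\int_{t-h}^tg(t-u)w(u)du\\
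&\quad-w^T(t-h)\int_{t-h}^tg(s-t+h)^Tw(s)ds .
\end{align*}
Since $-g(s-t+h)^T=Ce^{-Fh}e^{F(t-s)}B$, this equals $e^{\alpha t}(x^TC\xi+y^TCe^{-Fh}\xi)$.
\end{proof}

\section{Exact exponential estimates}

\subsection{A necessary and sufficient condition of bounded size}

As in \cite[Theorem 1]{HT}, we study the system
\begin{equation}\label{sys}
\dot x(t)=A_0x(t)+A_1x(t-h)+A_2\int_{t-h}^tx(s)ds
\end{equation}
for $t\geq0$, with $A_0,A_1,A_2\in\R^{n\times n}$ and $x_0=\phi\in C([-h,0],\R^n)$. Let $-\sigma^*$ be the largest real part of a root of
\[
\det\Big(\lambda I-A_0-e^{-\lambda h}A_1-A_2\int_{-h}^0e^{\lambda s}ds\Big)=0.
\]
This largest value is attained, and every solution is $O(e^{-\sigma't})$ for each $\sigma'<\sigma^*$ \cite{HV}. We call $\sigma^*$ the decay rate of \eqref{sys}.

A weight is \emph{compatible} with \eqref{sys} if there is $L\in\R^{n\times N}$ with $LF^jB=\sigma^jA_2$ for all $j\geq0$. In that case
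\begin{equation}\label{comp}
Lf(F)B=f(\sigma)A_2,\qquad L\xi(\varphi)=A_2\int_{-h}^0\varphi(s)ds
\end{equation}
for every $f$ analytic near $\sigma$ and near the spectrum of $F$.

One compatible weight is determined by the system itself. With $\lambda=z-\sigma$, let
\[
G(z)=e^{\sigma h}(\lambda^2I-\lambda A_0-A_2)^{-1}(\lambda A_1-A_2).
\]
This is the transfer matrix of the triple
\[
\begin{bmatrix}A_0+\sigma I&A_2\\ I&\sigma I\end{bmatrix},\quad
e^{\sigma h}\begin{bmatrix}A_1\\-I\end{bmatrix},\quad [I\;\;0],
\]
and it has a realization of order $n$ if $A_2=0$. Let $X$ solve $X-G^\sim XG=I$, as in Lemma \ref{deg}, and put $\Theta=2X-I$. Then $\Theta(\infty)=I$, $\Theta^\sim=\Theta$ by uniqueness, and
\begin{equation}\label{stein}
\Theta-G^\sim\Theta G=I+G^\sim G .
\end{equation}
Take a real minimal realization
\[
\begin{bmatrix}\Theta(z)-I\\ (z-\sigma)^{-1}A_2\end{bmatrix}
=\begin{bmatrix}C\\ L\end{bmatrix}(zI-F)^{-1}B .
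\]
Then $(F,B,C,I)$ is a compatible weight, which we call the \emph{canonical weight}. It exists for every system \eqref{sys}, stable or not. By Lemma \ref{deg} its order satisfies
\begin{equation}\label{size}
N\leq4n^2+n,\qquad N\leq2n^2\ \text{ if }A_2=0 .
\end{equation}

For a compatible weight with $\det\Gamma\neq0$, let $e_1,e_2,e_3$ be the block rows of $I_{2n+N}$ of heights $n,n,N$, and define
\begin{align*}
E_0&=\col\{e_1,e_3\},\\
E_1&=\begin{bmatrix}(A_0+\sigma I)e_1+e^{\sigma h}A_1e_2+Le_3\\ Be_1-e^{Fh}Be_2+Fe_3\end{bmatrix},\\
\Pi_0&=\He(E_0^TPE_1),\\
\Pi_1&=e_1^TRe_1-e_2^TRe_2\\
&\quad+\tfrac12\He\big(e_1^TCe_3+e_2^TCe^{-Fh}e_3\big),\\
\Pi_2&=he_1^Te_1-e_3^T\Gamma_0^{-1}e_3,\\
\hat P&=P+\diag\{0_{n\times n},\tfrac12\He(\Gamma^{-1})\}.
\end{align*}
The LMIs, in a symmetric matrix $P$ of order $n+N$ and a scalar $r\geq0$, are
\begin{equation}\label{lmi}
\hat P>0,\qquad \Pi_0+\Pi_1+r\Pi_2<0 .
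\end{equation}
They correspond to the functional
\begin{equation}\label{lkf}
\begin{aligned}
V(\phi)&=\zeta(\phi)^TP\zeta(\phi)+I_\Theta(\phi)\\
&\quad+r\int_{-h}^0(h+s)e^{\alpha s}\|\phi(s)\|^2ds,
\end{aligned}
\end{equation}
where $\zeta(\phi)=\col\{\phi(0),\xi(\phi)\}$.

\begin{theorem}\label{thm1}
Let $h>0$, $\alpha\geq0$ and $\sigma=\alpha/2$. For system \eqref{sys} the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\sigma^*>\sigma$.
\item[(ii)] For the canonical weight, \eqref{count} holds and \eqref{lmi} is feasible with $r=1/(4h)$.
\item[(iii)] For some compatible weight, \eqref{count} holds and \eqref{lmi} is feasible.
\end{enumerate}
Each solution of \eqref{lmi} in (ii) or (iii) gives the estimate
\begin{equation}\label{est}
\|x(t,\phi)\|\leq\sqrt{V(\phi)/\lambda_{\min}(\hat P)}\;e^{-\sigma t},\quad t\geq0.
\end{equation}
The LMIs in (ii) have order at most $4n^2+3n$, and at most $2n^2+2n$ if $A_2=0$.
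\end{theorem}

\begin{proof}
The bounds on the order follow from \eqref{size}, and (ii) plainly implies (iii).

Along a solution of \eqref{sys}, put $\chi=\col\{x,y,\xi\}$ with $y,\xi$ as in Lemma \ref{der}. For any compatible weight, \eqref{dxi} and \eqref{comp} give
\begin{equation}\label{dzeta}
\zeta=E_0\chi,\qquad\dot\zeta+\sigma\zeta=E_1\chi ,
\end{equation}
where $\zeta=\zeta(x_t)$. Applying $d/dt+\alpha$ to the last integral in \eqref{lkf} gives $h\|x\|^2-\|x_t\|_\alpha^2$, which is at most $\chi^T\Pi_2\chi$ by \eqref{bessel}. With \eqref{dI} we obtain, for every symmetric $P$ and every $r\geq0$,
\begin{equation}\label{dV}
\dot V(x_t)+\alpha V(x_t)\leq\chi^T(\Pi_0+\Pi_1+r\Pi_2)\chi .
\end{equation}
Neither admissibility nor $\det\Gamma\neq0$ was used here.

\emph{(iii) implies (i) and \eqref{est}.} By Lemmas \ref{test} and \ref{ineq},
\[
V(x_t)\geq\zeta^T\hat P\zeta\geq\lambda_{\min}(\hat P)\|x(t)\|^2 .
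\]
By \eqref{lmi} and \eqref{dV}, there is $\varepsilon>0$ such that
\[
e^{\alpha t}V(x_t)+\varepsilon\int_0^te^{\alpha s}\|x(s)\|^2ds\leq V(\phi).
\]
This proves \eqref{est} and shows that $\int_0^\infty e^{\alpha t}\|x\|^2dt<\infty$ for every solution. If $\lambda$ is a characteristic root, then the real and imaginary parts of $e^{\lambda t}v$ are solutions for some $v\neq0$. Hence $\operatorname{Re}\lambda<-\sigma$, which is (i).

\emph{(i) implies (ii).} We use the canonical weight and $r=1/(4h)$. By (i), $e^{\sigma t}x(t)$ tends to zero exponentially for every solution. We shall also use that the pairs $(\phi(0),\phi)$, with $\phi$ continuous, are dense in $\R^n\times L^2$.

\emph{Step 1: $E_1-i\omega E_0$ has full row rank for all real $\omega$.} Suppose $p^*E_1=i\omega p^*E_0$. By \eqref{dzeta}, $|e^{\sigma t}p^*\zeta(x_t)|$ is constant along each solution. It tends to zero, so $p^*\zeta(\phi)=0$ for all continuous $\phi$. Since $\xi$ maps $L^2$ onto $\R^N$, density gives $p=0$.

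Consequently the orthogonal projector onto $\mathcal N(\omega)=\ker(E_1-i\omega E_0)$ depends continuously on $\omega\in\R$.

\emph{Step 2: for all $\omega\in\R$ and $\chi=\col\{x,y,\xi\}\in\mathcal N(\omega)$,}
\begin{equation}\label{freq}
\chi^*\Pi_1\chi=-\|x\|^2-\|y\|^2 .
\end{equation}
By continuity of the projector we may omit finitely many $\omega$. So let $\lambda=i\omega-\sigma\neq0$, and assume that $\lambda^2I-\lambda A_0-A_2$ is nonsingular and that $\Phi=(i\omega I-F)^{-1}$ exists. The second block row of $E_1\chi=i\omega E_0\chi$ gives
\[
\xi=\Phi Bx-\Phi e^{Fh}By .
\]
By \eqref{comp}, $L\xi=\lambda^{-1}A_2(x-e^{\sigma h}y)$. The first block row then gives $x=G(i\omega)y$. Moreover,
\begin{align*}
x^*C\xi+y^*Ce^{-Fh}\xi&=x^*C\Phi Bx-y^*C\Phi By\\
&\quad-x^*C\Phi e^{Fh}By\\
&\quad+y^*C\Phi e^{-Fh}Bx .
\end{align*}
Identity \eqref{sym} with $f(z)=e^{zh}/(-i\omega-z)$ shows that $(C\Phi e^{Fh}B)^*=C\Phi e^{-Fh}B$. The sum of the last two terms is therefore purely imaginary, and
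\[
\chi^*\Pi_1\chi=x^*\Theta(i\omega)x-y^*\Theta(i\omega)y .
\]
Now \eqref{freq} follows from $x=G(i\omega)y$ and \eqref{stein}.

\emph{Step 3: construction of $P$.} Let
\[
M=\Pi_1+r\Pi_2+\tfrac12(e_1^Te_1+e_2^Te_2).
\]
For $0\neq\chi\in\mathcal N(\omega)$, \eqref{freq} and $rh=1/4$ yield
\[
\chi^*M\chi=-\tfrac14\|x\|^2-\tfrac12\|y\|^2-r\xi^*\Gamma_0^{-1}\xi<0 .
\]
On $\ker E_0$ we have $x=0$, $\xi=0$ and $\chi^*M\chi=-\frac12\|y\|^2$. After a reordering of coordinates, Lemma \ref{kyp} provides a symmetric $P$ with $\Pi_0+M<0$. In particular, the second LMI in \eqref{lmi} holds.

\emph{Step 4: admissibility and positivity.} For this $P$, \eqref{dV} gives
\[
\frac d{dt}\big(e^{\alpha t}V(x_t)\big)\leq-\tfrac12e^{\alpha t}\|y(t)\|^2 .
\]
Since $e^{\alpha t}V(x_t)\to0$, integration yields
\[
V(\phi)\geq\tfrac12\int_0^he^{\alpha t}\|y(t)\|^2dt=\tfrac12\|\phi\|_\alpha^2 .
\]
The last term of \eqref{lkf} is at most $\frac14\|\phi\|_\alpha^2$. Subtracting it and using density, we find
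\begin{equation}\label{pos}
\begin{bmatrix}v\\ \xi(\varphi)\end{bmatrix}^TP\begin{bmatrix}v\\ \xi(\varphi)\end{bmatrix}
+I_\Theta(\varphi)\geq\tfrac14\|\varphi\|_\alpha^2
\end{equation}
for all $v\in\R^n$ and $\varphi\in L^2$. The case $v=0$, $\xi(\varphi)=0$ shows that the weight is admissible, so \eqref{count} holds by Lemma \ref{test}. Next, for given $\xi\in\R^N$, insert into \eqref{pos} a function for which \eqref{wii} is an equality. This gives $\hat P\geq0$. Replacing $P$ by $P+\varepsilon I$ with a small $\varepsilon>0$ makes $\hat P>0$ and preserves the second, strict, LMI. Thus (ii) holds.
\end{proof}

\begin{remark}
For an exponentially stable system, the values $\alpha\geq0$ that pass test (ii) form exactly the interval $[0,2\sigma^*)$. Bisection therefore finds $\sigma^*$ to any accuracy with LMIs of bounded order. The LMI of \cite[Theorem 1]{HT} is strict and continuous in $\alpha$, so its feasibility implies (i) and hence (ii). The price of exactness is $O(n^4)$ unknowns in general, against $6n^2+3n$ in \cite{HT}.
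\end{remark}

\begin{remark}
The canonical weight depends nonlinearly on the system. Once the weight and $A_2$ are fixed, however, \eqref{lmi} is affine in $(A_0,A_1)$. If the weight is admissible and one pair $(P,r)$ works at all vertices of a polytope, the proof of \eqref{est} applies unchanged to continuous time-varying coefficients $(A_0(t),A_1(t))$ in that polytope. This robust condition is only sufficient.
\end{remark}

\begin{remark}
Several ingredients have earlier sources. Convolution terms occur in complete-type functionals, whose kernel for one discrete delay solves a linear differential equation of dimension $2n^2$ \cite{Kh}, and polynomial semi-separable kernels were used in \cite{PP}. Frequency-dependent scalings and Lyapunov equations are familiar from delay-independent stability \cite{GKC,Bl}. Imposing positivity on $\hat P$ instead of $P$ follows \cite{SG15}; see also the terminal costs in \cite{SV}. The step added here is to keep the convolution term exactly and to treat its positivity by Lemmas \ref{ineq} and \ref{test}, with the order controlled by Lemma \ref{deg}.
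\end{remark}

\subsection{Functionals without the convolution term}

One may ask whether a better choice of moments would give a uniform bound for the usual functionals. Consider
\begin{equation}\label{classic}
\begin{aligned}
W(\phi)&=\rho(\phi)^TS\rho(\phi)\\
&\quad+\sum_{j=0}^d\int_{-h}^0w_j\big(\phi^TQ_j\phi+\dot\phi^TR_j\dot\phi\big)ds,
\end{aligned}
\end{equation}
where $w_j(s)=e^{\alpha s}(h+s)^j$, $\rho$ is any linear map from $C^1([-h,0],\R^n)$ to $\R^q$, $S$ is any symmetric matrix, and the matrices $Q_j,R_j\geq0$ are not all zero. Iterated integrals reduce to this form. The functional of \cite[Theorem 1]{HT} has $d=2$ and $q=3n$. Those of \cite{SG15,BSG22} have $d=1$, and $q$ grows with the level of the hierarchy.

\begin{theorem}\label{thm2}
There is $b>0$ such that system \eqref{sys} with
\[
A_0=\begin{bmatrix}-1&-b^2\\ b^2&-1\end{bmatrix},\quad
A_1=\begin{bmatrix}b&0\\0&-b\end{bmatrix},\quad A_2=0
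\]
is exponentially stable for every $h>0$ and has the following property. Let $h\geq2$ and $0\leq\alpha\leq1$. If a functional \eqref{classic} satisfies $W(x_h)\leq W(x_0)$ for every solution of class $C^1$ on $[-h,h]$, then $d>h$ or $q\geq\frac14\lfloor h/2\rfloor$.
\end{theorem}

\begin{proof}
The characteristic equation is
\[
(\lambda+1+ib^2)(\lambda+1-ib^2)=b^2e^{-2\lambda h}.
\]
For $\operatorname{Re}\lambda\geq0$, both factors on the left have modulus at least $1$, and one has modulus greater than $b^2$. So there is no such root, for any $b,h>0$.

Fix a nonzero smooth real function $a_0$ with compact support in $(0,1)$. Choose $b$ so large that, in the norm of $L^2(0,1)$,
\begin{equation}\label{b}
\begin{aligned}
e^3\|a_0'+a_0\|^2&<b^2\|a_0\|^2,\\
e^3\|a_0''+a_0'\|^2&<b^2\|a_0'\|^2 .
\end{aligned}
\end{equation}
Suppose that $d\leq h$ and $4q<m$, where $m=\lfloor h/2\rfloor$. For $c\in\R^m$ put
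\[
a(s)=\sum_{l=1}^mc_la_0(s+l),\qquad\tilde a=(a'+a)/b .
\]
Identify $\R^2$ with $\mathbb C$. The system becomes
\[
\dot x(t)=(-1+ib^2)x(t)+b\,\overline{x(t-h)} .
\]
For $\varrho\in\{1,i\}$ let
\[
\phi_\varrho(s)=\bar\varrho e^{-ib^2s}\tilde a(s),\qquad u_\varrho(s)=\varrho e^{ib^2s}a(s).
\]
These functions vanish near $-h$ and near $0$, and $u_\varrho'=(-1+ib^2)u_\varrho+b\overline{\phi_\varrho}$. Hence the solution with $x_0=\phi_\varrho$ is smooth on $[-h,h]$ and has $x_h=u_\varrho$. The conditions $\rho(\phi_\varrho)=\rho(u_\varrho)=0$, $\varrho\in\{1,i\}$, are $4q$ homogeneous real linear equations for $c$. Fix a solution $c\neq0$.

For a real symmetric $2\times2$ matrix $Q$, the values of its quadratic form at $v$ and at $\pm iv$ add up to $|v|^2\operatorname{tr}Q$. Therefore $\sum_\varrho W(u_\varrho)=J(a)$ and $\sum_\varrho W(\phi_\varrho)=J(\tilde a)$, where
\begin{align*}
J(f)=\sum_{j=0}^d\int_{-h}^0w_j\big[&(\operatorname{tr}Q_j+b^4\operatorname{tr}R_j)f^2\\
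&+(\operatorname{tr}R_j)(f')^2\big]ds .
\end{align*}
On $[-h/2,0]$ we have $0\leq w_j'/w_j\leq\alpha+2d/h\leq3$. So $w_j$ varies by a factor of at most $e^3$ on each interval $[-l,1-l]$, $1\leq l\leq m$. Applying \eqref{b} on these intervals gives
\[
\int w_j\tilde a^2<\int w_ja^2,\qquad\int w_j(\tilde a')^2<\int w_j(a')^2
\]
for every $j$. The traces are nonnegative and not all zero, so $J(\tilde a)<J(a)$. Thus $W(x_h)>W(x_0)$ for one of the two solutions, a contradiction.
\end{proof}

\begin{remark}
For the same system, Theorem \ref{thm1} certifies every rate $0\leq\sigma<\sigma^*$, at every delay $h$, with a matrix $P$ of order at most $10$.
\end{remark}

\section{Examples}

\begin{example}\rm
Let $\dot x(t)=-x(t-h)$ and $\alpha=0$. Then $G(z)=-1/z$, and \eqref{stein} gives $\Theta(z)=(z^2-1)/(z^2+1)$. This symbol is negative at $z=i\omega$ for $|\omega|<1$. The canonical weight is
\[
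F=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=[-2\;\;0],
\]
so $g(\tau)=-2\sin\tau$ and $\det\Gamma=\frac12(1-\cosh h\cos h)$.

Here $\xi(\varphi)=0$ means that $\varphi=\eta''+\eta$ for a function $\eta$ that vanishes, together with $\eta'$, at both ends of $[-h,0]$. For such $\varphi$ we have $I_\Theta(\varphi)=\int_{-h}^0((\eta'')^2-\eta^2)ds$. Admissibility is thus the classical clamped-beam inequality. It holds for $h<h_0\approx4.730$, the first positive zero of $\det\Gamma$. The equation is known to be exponentially stable exactly for $h<\pi/2$. By Theorem \ref{thm1}, for $h<h_0$ the LMIs \eqref{lmi}, of orders $3$ and $4$, are feasible exactly when $h<\pi/2$.

The cancellation behind this can be checked by hand. For $h<\pi/2$, Lemma \ref{der} shows that
\[
V_0=I_\Theta(x_t)-2x\xi_2+\frac{\cos h}{1-\sin h}\big((\xi_1-x)^2+\xi_2^2\big)
\]
satisfies $\dot V_0=-x^2(t)-x^2(t-h)$. The last coefficient becomes unbounded as $h$ increases to $\pi/2$, while the number of terms stays the same.
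\end{example}

\begin{example}\rm
The second example of \cite{HT} has $A_2=0$ and
\[
A_0=\begin{bmatrix}0&1\\-2&0.1\end{bmatrix},\qquad A_1=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
Put $p(\lambda)=\lambda^2-0.1\lambda+2$. Then
\[
G(z)=\frac{e^{\sigma h}}{p(z-\sigma)}\begin{bmatrix}1&0\\ z-\sigma&0\end{bmatrix},
\]
and the solution of \eqref{stein} is $\Theta=\diag\{\theta,1\}$ with
\[
\theta(z)=1+\frac{2e^{\alpha h}(1+\sigma^2-z^2)}{p(z-\sigma)p(-z-\sigma)-e^{\alpha h}} .
\]
Hence $N\leq4$. Test (ii) consists of the count \eqref{count} and LMIs of order at most $8$ in at most $21$ scalar unknowns, and it is exact for all $h>0$ and $\alpha\geq0$. The sufficient condition of \cite[Theorem 1]{HT} for this system has order $8$ and $30$ unknowns.
\end{example}

\section{Conclusion}

We have proved a sharp integral inequality for admissible convolution weights, together with a finite test of admissibility. For system \eqref{sys} with one known constant delay, these give a necessary and sufficient condition for the decay rate to exceed a prescribed nonnegative value, with LMIs of order $O(n^2)$ uniformly in all other data. No such bound holds for functionals of the form \eqref{classic}. The statements concern exact arithmetic. We have not studied the numerical conditioning of the matrix exponentials for long delays, nor systems with several delays or with a time-varying delay.

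\end{document}
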